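# From Gaussian to Exact: The Optimal Size–Sparsity Trade-off for Hessian Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton Sketch with a Gaussian embedding of size $m$ converges at rate $d/m$ in dimension $d$, and sparse data-dependent sketches such as LESS embeddings were designed to match this rate. We ask when such sketches can do better. Allowing $s$ non-zeros per row, with positions and values chosen freely from the data, we show that the answer is governed by the critical size $m_s=d^2/(s\log(ed/s))$. For $m=o(m_s)$, the Gaussian rate is optimal in the worst case, including its leading constant. Past this point, the optimal rate is $\frac dm e^{-\Theta(m/m_s)}$ up to constant factors. Once $m$ reaches order $d^2/s$, every data matrix has a sparse sketch that reproduces its Hessian exactly. The last two statements hold when $s$ is at least a fixed power of $d$. In that range we also determine, up to constants, the optimal size of a sparse subspace embedding for every distortion. The constructions rest on a new inequality for quadratic forms that are non-negative on sparse combinations of data points.

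## 1 Introduction

Suppose that we wish to minimize $f(x)=\frac12\|Ax-b\|^2$, where $A\in\mathbb R^{n\times d}$ has rank $d$ and $n\gg d$. The Newton Sketch [PW17] replaces the Hessian $H=A^\top A$ by an estimate built from an $m\times n$ sketching matrix:
$$x_{t+1}=x_t-(A^\top S_t^\top S_tA)^{-1}\nabla f(x_t).\tag{1}$$
We absorb the step size into the scaling of $S_t$. With Gaussian sketches and the best step size, the expected squared error shrinks by a factor of about $d/m$ per step [LP19].

Dereziński, Lacotte, Pilanci and Mahoney [DLPM21] showed that LEverage Score Sparsified (LESS) embeddings achieve the same rate with only $s=d$ non-zeros per row. They depict the rate as a function of $s$ that improves at first and then levels off at the Gaussian value.

That picture describes sketches with random coefficients. However, LESS embeddings already depend on the data, and for data-dependent sketches the Gaussian value is not a floor. At $s=d$, we can take $d$ linearly independent rows of $A$ and combine them into the rows of $H^{1/2}$, so that (1) converges in one step. This raises a question:

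> How many non-zeros per row does a data-dependent sketch need to converge faster than a Gaussian embedding, and how much faster can it then be?

We find that the answer depends on how the total number of non-zeros, $ms$, compares with $d^2$. Nothing can be gained until $ms$ is within a logarithmic factor of $d^2$. Across that logarithmic window, the error falls exponentially, and then it vanishes.

**Contributions.**

1. Matching upper and lower bounds on the best rate of (1) over data-dependent sparse sketches, with the sharp constant below the threshold.
2. The optimal number of rows of a sparse subspace embedding for every distortion, including exact embeddings with $O(d^2/s)$ rows.
3. A structural theorem: for every data matrix, sparse combinations of its rows generate a large spectral neighborhood of the Hessian.

### 1.1 Main results

An *$(m,s)$-sketch* is a matrix with $m$ rows and at most $s$ non-zeros per row, where $1\le s\le d$. Let $\rho^*(d,m,s)$ be the best rate of (1), for the worst matrix $A$, when the $S_t$ are i.i.d. $(m,s)$-sketches whose law may depend on $A$ in any way. We require that the estimates are invertible and at most $K$ times the Hessian, for an arbitrary constant $K$ (Definition 2). Write
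$$m_s=\frac{d^2}{s\log(ed/s)}.$$

**Theorem 1.** *Fix $a,\eta\in(0,1)$ and $K\ge3$. There are $c,C>0$ depending only on $a,K$, and $\theta_0>0$ depending only on $\eta,K$, such that the following hold for $2d\le m\le d^{2-a}$.*

1. *If $m\le\theta_0m_s$, then $\rho^*\ge(1-\eta)\,d/m$.*
2. *If $m\le cd^2/s$, then*
$$c\,\frac dm\,e^{-Cm/m_s}\ \le\ \rho^*\ \le\ C\,\frac dm\,e^{-cm/m_s}.$$
3. *If $m\ge Cd^2/s$, then $\rho^*=0$.*

*The lower bounds do not require $m\le d^{2-a}$.*

**Remark 2.** If $m/(d\log d)\to\infty$ and $m/m_s\to0$, then $\rho^*=(1+o(1))\,d/m$, and exact leverage score sampling attains it. For sketch sizes of order $d\log d$, as used by Newton-LESS, improving on the Gaussian rate by a constant factor requires $s=\Omega(d/(\log d\,\log\log d))$. An exact Newton step needs only $s=O(d/\log d)$.

The same trade-off holds for subspace embeddings, where no constant $K$ is involved. Let $m^*(d,s,\epsilon)$ be the least $m$ such that every $A$ of rank $d$ has an $(m,s)$-sketch $S$ with
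$$(1-\epsilon)A^\top A\preceq A^\top S^\top SA\preceq(1+\epsilon)A^\top A.$$

**Theorem 3.** *Fix $a\in(0,1)$. For $d^a\le s\le d$ and $0\le\epsilon\le1/2$,*
$$m^*(d,s,\epsilon)=\Theta\left(\min\left\{m_s\log\Big(1+\frac{d}{\epsilon^2m_s}\Big),\ \frac{d^2}{s}\right\}\right),$$
*where the constants depend only on $a$. The lower bound holds for all $1\le s\le d$.*

When $d/\epsilon^2\le m_s$, this is of order $d/\epsilon^2$, which row selection already achieves [BSS12]. For smaller $\epsilon$, the dependence on $1/\epsilon$ becomes logarithmic and then disappears. The endpoint $\epsilon=0$ is a sparse form of Carathéodory's theorem.

**Corollary 4.** *For $d^a\le s\le d$, every $A$ has a sketch with $O(d^2/s)$ rows and $s$ non-zeros per row such that $\|SAx\|=\|Ax\|$ for all $x$. This number of rows is optimal up to a constant.*

**Remark 5.** Our constructions use $H$. They establish what sparse sketches can achieve, but they do not give a faster solver. For $s=d^{o(1)}$, our upper and lower bounds on the number of rows can differ by a factor of $O(\log d/\log(es))$.

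### 1.2 Related work

LESS embeddings were introduced in [DLDM21] and applied to the Newton Sketch in [DLPM21]. Niu et al. [NLLM25] later obtained nearly Gaussian rates for debiased row sampling. These works aim to attain the rate $d/m$, and Theorem 1 identifies when that target is the right one.

Several other approaches seek faster convergence. Orthogonal sketches improve on the Gaussian rate when $m$ is a constant fraction of $n$ [LLDP20], whereas our hard instances have $n/m$ large. Sparse sketches with learned values were proposed in [LLW21]. Ma, Li and Drineas [MLD26] adapt the sampling probabilities to the current residual, which our model does not allow.

For subspace embeddings with $s=1$, Batson, Spielman and Srivastava [BSS12] give $O(d/\epsilon^2)$ rows, and Carathéodory's theorem gives $d(d+1)/2$ rows at $\epsilon=0$. Lower bounds for row selection appear in [ST18, Bar26], and for oblivious sketches in [NN14]. They do not cover data-dependent combinations of rows. For exact embeddings with intermediate $s$, the best bound we could derive from earlier tools is $O(d^2/\sqrt s)$. It comes from applying Pataki's rank bound [Pat98] to blocks of $s$ rows of a Carathéodory solution.

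When $A=I$, the cone studied in Section 3 consists of the matrices of factor width at most $s$ [BCPT05]. The distance of its dual from the positive semidefinite cone was studied in [BDMS22, SP21], and the number of terms in such factorizations in [JMP24]. We need bounds for arbitrary $A$ that do not depend on $n$.

Our proof uses Maurey's sampling argument, which Oliveira [Oli16] applied to forms that are non-negative on sparse vectors, together with Riesz products. The logarithm it gains is analogous to the one in the Erdős–Spencer theorem on imbalanced subgraphs [ES72].

## 2 Preliminaries

**Notation.** We assume $d\ge2$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The ordered vector of singular values of $X$ is $\sigma(X)$, and scalar functions act on it entrywise. The positive constants $c,C$ may change between uses. Let $U=AH^{-1/2}$, with rows $u_i^\top$, so that $\sum_iu_iu_i^\top=I$. Throughout, $\theta=m/m_s$.

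**Definition 1 (Distortion).** The normalized Hessian estimate of a sketch $S$ is $W_S=U^\top S^\top SU$. Its *distortion* is $\|W_S-I\|$.

In the coordinates $z_t=H^{1/2}(x_t-x^*)$, where $x^*$ minimizes $f$, the update (1) reads $z_{t+1}=(I-W_{S_t}^{-1})z_t$.

**Definition 2 (Optimal rate).** A law $\mathcal D$ on $(m,s)$-sketches is *admissible* for $A$ if $0\prec W_S\preceq KI$ almost surely and $\mathbb E\|W_S^{-1}\|^2<\infty$. For i.i.d. $S_t\sim\mathcal D$, let
$$\rho(\mathcal D)=\lim_{T\to\infty}\Big(\sup_{z_0\ne0}\frac{\mathbb E\|z_T\|^2}{\|z_0\|^2}\Big)^{1/T},\qquad\rho^*(d,m,s)=\sup_{n,A}\ \inf_{\mathcal D\text{ admissible}}\rho(\mathcal D).$$

The supremum over $z_0$ is submultiplicative in $T$, so the limit exists and equals the infimum over $T$. A lower bound on $\rho(\mathcal D)$ therefore applies to every horizon. The law may be a point mass. Newton-LESS, conditioned on the subspace embedding event as in [DLPM21], is admissible with $K=3$.

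**Lemma 6 ([BSS12]).** *Let $P=\sum_ix_ix_i^\top$ be a finite sum with $x_i\in\mathbb R^d$, and let $\beta>1$. There are weights $w_i\ge0$, at most $\lceil\beta d\rceil$ of them non-zero, such that*
$$P\preceq\sum_iw_ix_ix_i^\top\preceq\Big(\frac{\sqrt\beta+1}{\sqrt\beta-1}\Big)^2P.$$

After rescaling the weights, the error is at most $\frac{2\sqrt\beta}{\beta+1}\|P\|$. Thus $5d/\epsilon^2$ terms give error at most $\epsilon\|P\|$ for $\epsilon\le1$. Also, for $m\ge2d$, every $A$ has an $(m,1)$-sketch with
$$\|W_S-I\|\le\min\{0.95,\ 2\sqrt{d/m}\}.\tag{2}$$

**Gaussian facts.** Let $G$ be a $p\times q$ standard Gaussian matrix with $p\ge q$.

- **(G1)** With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ lie within $\sqrt q+t$ of $\sqrt p$ [DS01].
- **(G2)** For $q\ge2$ and $t\ge1$, $\Pr\{\|G^+\|\ge te\sqrt p/(p-q+1)\}\le t^{-(p-q+1)}$ [HMT11].
- **(G3)** A function of $G$ that is $\lambda$-Lipschitz in the Frobenius norm has variance at most $\lambda^2$. For any closed set of probability at least $1/2$, $G$ is within Frobenius distance $t$ of it with probability at least $1-e^{-t^2/2}$ [Led01].

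## 3 Sparse Sketches Below the Gaussian Distortion

In this section, we construct sketches in rounds, with each round cancelling the error of the previous one. The cost of a round depends on which matrices near $I$ can be represented exactly with an unlimited number of sparse rows.

**Definition 3 (Sparse cone).** A vector in $\mathbb R^d$ is an *$s$-combination* if it lies in the span of at most $s$ of the $u_i$. The cone $\mathcal K_s$ consists of all finite sums of matrices $xx^\top$, where each $x$ is an $s$-combination.

The sums with $m$ terms are exactly the matrices $W_S$ of $(m,s)$-sketches. Our main technical result shows that $\mathcal K_s$ contains a ball around $I$ whose radius does not depend on the data (proof in Appendix A).

**Theorem 7.** *There is an absolute constant $c\in(0,1]$ such that, for every $A$ and $2\le s\le d$, we have $I+E\in\mathcal K_s$ for all symmetric $E$ with*
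$$\|E\|\le\gamma:=c\sqrt{\frac sd\log\big(e\min\{s,d/s\}\big)}.$$

Note that $\gamma\le1$. We can therefore cancel an error $R$ by adding it to a multiple of the identity of size $\|R\|/\gamma$. Sparsifying that sum to relative accuracy of order $\gamma$ leaves a smaller error.

**Lemma 8.** *Let $R_0$ be symmetric with $\|R_0\|\le\gamma/2$. For each integer $k\ge0$, there is an $(m,s)$-sketch with $m\le80kd/\gamma^2$ such that*
$$I+R_0-W_S=2^{-k}I+R_k,\qquad\|R_k\|\le2^{-k}\gamma/2.$$

*Proof.* For $k=0$, take the empty sketch. Given the sketch for $k$, let $P=2^{-k-1}I+R_k$. Then $\|P\|\le2^{-k}$, and $P\in\mathcal K_s$ by Theorem 7. Lemma 6 gives $\widetilde P\in\mathcal K_s$ with at most $80d/\gamma^2$ terms and $\|P-\widetilde P\|\le2^{-k}\gamma/4$. Append the corresponding rows and set $R_{k+1}=P-\widetilde P$. ∎

**Theorem 9.** *For every $A$ and $2\le s\le d$, the following hold with absolute constants.*

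1. *For $m\ge2d$, some $(m,s)$-sketch has distortion at most $\min\{0.95,\ C\sqrt{d/m}\,e^{-cm\gamma^2/d}\}$.*
2. *Some $(m,s)$-sketch has $W_S=I$ and*
$$m\le C\,\frac{d^2}{s}\cdot\frac{\log(ed/s)}{\log(e\min\{s,d/s\})}.$$

*Proof.* For part 1, let $k=\lfloor m\gamma^2/(80d)\rfloor$. If $k=0$, use (2). Otherwise, apply Lemma 8 with $R_0=0$ and multiply the sketch by $(1-2^{-k})^{-1/2}$. The distortion is at most $2^{-k}\gamma\le1/2$. The claim follows because $\gamma\le\sqrt{80(k+1)d/m}$.

For part 2, we reserve a small piece of the identity to absorb the final error. Lemma 6 with $\beta=4$ gives a matrix $V$ with at most $4d$ rows, each a multiple of some $u_i^\top$, such that
$$\tfrac{\gamma}{18}I\preceq V^\top V\preceq\tfrac\gamma2I.$$
Split its rows into $g$ groups of size at most $\lfloor s/2\rfloor$, with $2\le g\le13d/s$. Apply Lemma 8 with $R_0=-V^\top V$ and $k=\lceil\log_2(36g/\gamma)\rceil=O(\log(ed/s))$. The resulting sketch satisfies
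$$I-W_S=V^\top(I+F)V,\qquad F=(V^+)^\top(2^{-k}I+R_k)V^+,$$
and $\|F\|\le2^{1-k}\cdot18/\gamma\le1/g$.

Partition $F$ into blocks according to the groups. For each pair of groups $i<j$, form
$$\begin{pmatrix}\frac{I+F_{ii}}{g-1}&F_{ij}\\F_{ji}&\frac{I+F_{jj}}{g-1}\end{pmatrix}.$$
Its smallest eigenvalue is at least $\frac{1-1/g}{g-1}-\frac1g=0$. Padded with zeros, these matrices sum to $I+F$. Each is a sum of at most $s$ matrices $yy^\top$, where $y$ has at most $s$ non-zeros, so that $V^\top y$ is an $s$-combination. Hence $I-W_S$ is represented exactly by at most $g^2s/2=O(d^2/s)$ further rows. Adding the $80kd/\gamma^2$ rows of $S$ gives the bound. ∎

For $s\ge d^a$, we have $\log(e\min\{s,d/s\})\ge a\log(ed/s)$, and so
$$d/\gamma^2\le Cm_s/a.\tag{3}$$
The logarithm in Theorem 7 then cancels the number of rounds, and the exact sketch has $O(d^2/s)$ rows.

## 4 Optimal Convergence Rates

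We now show that these constructions cannot be improved. The hard instance is a Gaussian data matrix. A fixed sketch does unusually well on it with probability $e^{-\Omega(d^2)}$, while a net of the sparse sketches has size $e^{O(\theta d^2)}$ at constant relative accuracy. Appendix B turns this comparison into the following theorem.

**Theorem 10.** *Let $m\ge2d$ and $1\le s\le d$.*

1. *If $\theta\le\theta_0(\eta,K)$, there is an $A$ for which every $(m,s)$-sketch with $0\prec W_S\preceq KI$ satisfies $\|I-W_S^{-1}\|_F^2\ge(1-\eta)\,d^2/m$.*
2. *If $ms\le cd^2$, there is an $A$ for which every $(m,s)$-sketch satisfies $\|I-W_S^{1/2}\|_F\ge ce^{-C\theta}d/\sqrt m$. Here $c,C$ are absolute.*

The next lemma converts these bounds into bounds on the rate.

**Lemma 11.** *Every admissible law satisfies $\rho(\mathcal D)\ge\frac1d\mathbb E\|I-W_S^{-1}\|_F^2$.*

*Proof.* The map $\Phi(M)=\mathbb E[(I-W_S^{-1})M(I-W_S^{-1})]$ is self-adjoint for the trace inner product. Its $T$-th iterate satisfies $\mathbb E\|z_T\|^2=z_0^\top\Phi^T(I)z_0$. For even $T$, Jensen's inequality applied to the spectral decomposition of $\Phi$ gives
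$$\|\Phi^T(I)\|\ge\tfrac1d\langle I,\Phi^T(I)\rangle\ge\big(\tfrac1d\langle I,\Phi(I)\rangle\big)^T.$$
Take $T$-th roots and let $T\to\infty$. ∎

**Proof of Theorem 1.** Part 1 follows from Theorem 10(1) and Lemma 11. For the lower bound in part 2, use Theorem 10(2), Lemma 11, and the inequality $|1-\sigma^{-2}|\ge|1-\sigma|/\sqrt K$ for $0<\sigma\le\sqrt K$.

For the upper bound, a fixed sketch of distortion $\epsilon\le0.95$ is admissible and has rate at most $(\epsilon/(1-\epsilon))^2\le400\epsilon^2$. If $s\ge d^{a/2}$, apply Theorem 9(1) and (3), with $a/2$ in place of $a$. Otherwise $\theta\le d^{-a/2}\log(ed)$ is bounded in terms of $a$, and (2) suffices.

In part 3, the assumptions imply $s\ge d^a$, so Theorem 9(2) applies. ∎

**Proof of Remark 2.** Exact leverage score sampling satisfies $\mathbb E(W_S-I)^2=\frac{d-1}mI$. If $m/(d\log d)\to\infty$, the matrix Chernoff bound [Tro12] gives distortion $o(1)$ with probability $1-o(1)$. Conditioned on that event, $\mathbb E(I-W_S^{-1})^2\preceq(1+o(1))\frac dmI$. The other claims follow from Theorem 1. ∎

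**Proof of Theorem 3 and Corollary 4.** Put $x=d/(\epsilon^2m_s)$, with $x=\infty$ if $\epsilon=0$.

Theorem 9(2) gives $m^*=O(d^2/s)$. By Theorem 9(1) and (3), distortion $\epsilon$ is also achieved whenever $m\ge2d$ and $\theta e^{c\theta}\ge Cx$. Since $\theta e^{c\theta}\ge(e^{c\theta}-1)/c$, the latter holds for $\theta\ge C'\log(1+x)$ with $C'$ large. This choice also gives $m\ge2d$, because $m_s\ge d$ implies $m_s\log(1+x)\ge d\log2$.

Conversely, $m^*\ge d$ because $\epsilon<1$. Pad the sketches with zero rows to size $m=2m^*$. Either $m>cd^2/s$, or Theorem 10(2) applies. In the second case, $\|I-W_S\|\ge\|I-W_S^{1/2}\|_F/\sqrt d$ gives $x\le C\theta e^{C\theta}\le e^{2C\theta}-1$. Hence $m\ge m_s\log(1+x)/(2C)$. ∎

## 5 Conclusions

The Gaussian rate is the correct benchmark for data-dependent sparse sketches as long as $m=o(m_s)$. Beyond this size, each further $\Theta(m_s)$ rows halve the error, until exact sketches appear at $\Theta(d^2/s)$ rows. Two questions remain open. One is whether the same formulas hold for $s=d^{o(1)}$. The other is whether any of the improvement past $m_s$ can be obtained at a cost comparable to that of Newton-LESS.

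## A A Ball Inside the Sparse Cone (Proof of Theorem 7)

The cone $\mathcal K_s$ is closed, since it is generated by a compact set of trace-one matrices. Let $M\ne0$ be symmetric with $x^\top Mx\ge0$ for every $s$-combination $x$. In particular, $\operatorname{tr}M=\sum_iu_i^\top Mu_i\ge0$. We will prove that
$$\gamma\,\|M\|_*\le\operatorname{tr}M.\tag{4}$$
This gives $\langle M,I+E\rangle\ge0$ whenever $\|E\|\le\gamma$, and the theorem follows by separation.

Let $J$ be a symmetric orthogonal matrix with $JM=MJ=|M|$. Let $v=\pm u_i/\|u_i\|$, where $i$ has probability $\|u_i\|^2/d$ and the sign is uniform. Then $v$ is a symmetric random unit vector with $\mathbb E\,vv^\top=I/d$. We write $v',v_0,v_1,\dots$ for independent copies of $v$.

Suppose that $y,z$ are random vectors whose span always consists of $s$-combinations. The quadratic form $(\alpha,\beta)\mapsto\mathbb E(\alpha y+\beta z)^\top M(\alpha y+\beta z)$ is non-negative, so
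$$(\mathbb E\,z^\top My)^2\le\mathbb E[y^\top My]\cdot\mathbb E[z^\top Mz].\tag{5}$$

### A.1 The bound without the logarithm

Take $t=s-1$, $y=v_0$ and $z=\frac dt\sum_{k=1}^t(v_k^\top Jv_0)v_k$. Then $\mathbb E[z\mid y]=Jy$. Using $JMJ=M$, we get
$$\mathbb E\,z^\top My=\frac{\|M\|_*}d,\qquad\mathbb E\,y^\top My=\frac{\operatorname{tr}M}d,\qquad\mathbb E\,z^\top Mz=\Big(1-\frac1t+\frac dt\Big)\frac{\operatorname{tr}M}d.$$
By (5),
$$\|M\|_*\le\sqrt{3d/s}\,\operatorname{tr}M.\tag{6}$$

Set $L=\lfloor\frac1{10}\log_2\min\{s,d/s\}\rfloor$. If $L=0$, then (6) proves (4), so assume $L\ge1$. To gain a factor of $\sqrt L$, we will sample $z$ from rows that are unusually well aligned with $Jy$.

### A.2 Choosing a scale

Let $\xi(v,v')=\sqrt d\,v^\top Jv'$. With either argument fixed, $\xi$ is a symmetric random variable of variance one. Define
$$e_\tau(v)=\mathbb E_{v'}\big(\tau|\xi(v,v')|-1\big)_+.$$
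For the $L$ integers $j=3L+1,\dots,4L$, put $\tau_j=2^{-j}$ and $r_j=L4^j$. For any real $x$,
$$\sum_j\tau_j^{-2}(\tau_j|x|-1)_+\le\sum_{j:\,2^j<|x|}2^j|x|\le2x^2.$$
Hence $\sum_jr_je_{\tau_j}(v)\le2L$ for every $v$.

Average this inequality over the law of $v$ reweighted by $v^\top|M|v$. For some $j$, the average of $r_je_{\tau_j}$ is at most $2$. Fix $\tau=\tau_j$ and $r=r_j$, and let $\chi(v)$ be the indicator that $re_\tau(v)\le4$. The function $\chi$ is even, and Markov's inequality gives
$$\mathbb E\big[\chi(v)\,v^\top|M|v\big]\ge\frac{\|M\|_*}{2d}.\tag{7}$$
Since $\sqrt d\ge\min\{s,d/s\}\ge2^{10L}$, our parameters satisfy
$$r\tau^2=L,\qquad r\le s/2,\qquad e^L\le\sqrt{d/s},\qquad d^{-1/2}+2\tau^2\le e^{-3L}.\tag{8}$$

### A.3 Sampling from a Riesz product

Given $v_1,\dots,v_r$, define
$$y=\frac1{\sqrt r}\sum_{k=1}^rv_k,\qquad R(v)=\chi(v)\prod_{k=1}^r\big(1+\tau\xi(v,v_k)\big),$$
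and let $w=\mathbb E_v[R(v)v]$ and $N=\mathbb E_v|R(v)|$.

Let $z$ be the average of $t=\lfloor s/2\rfloor$ conditionally independent copies of $N\operatorname{sign}(R(\tilde v))\,\tilde v$. Here $\tilde v$ has density $|R|/N$ with respect to the law of $v$. If $N=0$, set $z=0$. Since $r+t\le s$, inequality (5) applies. The conditional mean of $z$ is $w$. Moreover, $\mathbb E\,y^\top My=\operatorname{tr}M/d$, and
$$\mathbb E\,z^\top Mz=\Big(1-\frac1t\Big)\mathbb E\,w^\top Mw+\frac1t\,\mathbb E\big[|R(v)R(v')|\,v^\top Mv\big].\tag{9}$$

**The cross term.** For fixed $v$, independence gives $\mathbb E[R(v)y]=\chi(v)\sqrt{L/d}\,Jv$. By (7),
$$\mathbb E\,z^\top My\ge\sqrt{\frac Ld}\cdot\frac{\|M\|_*}{2d}.\tag{10}$$

**The first term of (9).** Fix a unit vector $p$, and let $\phi(v)=\chi(v)\,p^\top v$. Then
$$\mathbb E(p^\top w)^2=\mathbb E\big[\phi(v)\phi(v')(1+\tau^2v^\top v')^r\big]=\sum_{k=0}^r\binom rk\tau^{2k}\big\|\mathbb E[\phi(v)v^{\otimes k}]\big\|_F^2.$$
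The term $k=0$ vanishes because $\phi$ is odd. The coordinates of $\sqrt d\,v$ are orthonormal in $L^2$. For $k\ge1$, applying Bessel's inequality to each coordinate of $\phi(v)v^{\otimes(k-1)}$ gives
$$\big\|\mathbb E[\phi(v)v^{\otimes k}]\big\|_F^2\le\mathbb E[\phi(v)^2]/d\le1/d^2.$$
Therefore $\mathbb E\,ww^\top\preceq e^Ld^{-2}I$. By (6) and (8),
$$\mathbb E\,w^\top Mw\le\frac{e^L\|M\|_*}{d^2}\le\frac{\sqrt3\operatorname{tr}M}{sd}.\tag{11}$$

**The second term of (9).** Fix $v,v'$ with $\chi(v)=\chi(v')=1$, and put $\alpha=\tau\xi(v,v_1)$ and $\beta=\tau\xi(v',v_1)$. The expectation of $|R(v)R(v')|$ over $v_1,\dots,v_r$ is $h^r$. By the symmetry of $v_1$,
$$h=\mathbb E|(1+\alpha)(1+\beta)|=\mathbb E\max\{|1+\alpha\beta|,|\alpha+\beta|\}.$$
We claim that the maximum is at most
$$1+\alpha\beta+2(|\alpha|-1)_++2(|\beta|-1)_++2|\alpha\beta|\,\mathbf 1\{|\alpha|>1,\ |\beta|>1\}.$$
To see this, use $(1+\alpha\beta)^2-(\alpha+\beta)^2=(1-\alpha^2)(1-\beta^2)$. If $|\alpha|$ and $|\beta|$ are both at most one or both exceed one, the maximum is $|1+\alpha\beta|$ and the claim holds. Otherwise we may assume $\alpha>1\ge|\beta|$. The maximum is then $\alpha+\beta=1+\alpha\beta+(\alpha-1)(1-\beta)$, and the claim holds again.

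Write $\bar\xi=|\xi|\,\mathbf 1\{\tau|\xi|>1\}$. Taking expectations, we obtain $h\le1+16/r+\tau^2\zeta$, where
$$\zeta=|v^\top v'|+2\,\mathbb E_{v_1}\big[\bar\xi(v,v_1)\bar\xi(v',v_1)\big]\in[0,3].$$
By convexity, $h^r\le e^{16}e^{L\zeta}\le e^{16}(1+e^{3L}\zeta)$.

Since $\bar\xi\le\tau\xi^2$, the mean of $\bar\xi$ over either argument is at most $\tau$. Thus $\mathbb E_{v'}\zeta\le d^{-1/2}+2\tau^2\le e^{-3L}$ for every $v$. Because $v^\top Mv\ge0$, it follows that
$$\mathbb E\big[|R(v)R(v')|\,v^\top Mv\big]\le2e^{16}\operatorname{tr}M/d.\tag{12}$$

Combining (9), (11) and (12) gives $\mathbb E\,z^\top Mz\le C\operatorname{tr}M/(sd)$. Substituting this and (10) into (5), we get
$$\|M\|_*^2\le\frac{Cd}{sL}(\operatorname{tr}M)^2,$$
which proves (4). ∎

## B Lower Bounds for Sparse Sketches (Proof of Theorem 10)

Let $A=G$ be an $n\times d$ standard Gaussian matrix, and write $\omega=d/\sqrt m$. We first reduce to finitely many fixed sketches, and then prove two probability bounds for a single one.

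### B.1 Reduction to a fixed sketch

**Lemma 12.** *Let $\delta\in(0,1]$, $K\ge3$, $n=\lceil16Km/\delta^2\rceil$ and $\Lambda=\log\frac{eKd}{s\delta}$. Assume $ms\le d^2$ and $s\Lambda\le c_0d$, for a small absolute constant $c_0$. There is a deterministic set $\mathcal N$ of $m\times n$ matrices of rank $m$, with $\log|\mathcal N|\le C_0ms\Lambda$ for an absolute $C_0$, such that the following holds with probability at least $1/2$. For every $(m,s)$-sketch with $\operatorname{tr}W_S\le Kd$, some $S'\in\mathcal N$ satisfies*
$$\|\sigma(SU)-\sigma(S'G)\|\le\delta\omega.$$

*Proof.* From $ms\le d^2$ we get $m/s\le(d/s)^2$ and $m/d\le d/s$. In particular, $\log(en/s)\le C\Lambda$. By (G1) and a union bound over supports, with probability at least $1/2$ we have both
$$\|(G^\top G/n)^{1/2}-I\|\le2\sqrt{d/n}$$
and
$$\tfrac12\sqrt d\,\|x\|\le\|G^\top x\|\le2\sqrt d\,\|x\|\quad\text{for all $x$ with at most $s$ non-zeros}.\tag{13}$$

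Let $\bar S=S/\sqrt n$. Since $\bar SG=SU(G^\top G/n)^{1/2}$ and $\|SU\|_F\le\sqrt{Kd}$, we have $\|\bar SG-SU\|_F\le\delta\omega/2$. Also, $\|\bar S\|_F\le4\sqrt K$ by (13).

For each of the $\binom ns^m$ support patterns, cover the Frobenius ball of radius $4\sqrt K$ by a net of radius $\delta\omega/(8\sqrt d)$. This takes at most $(1+64\sqrt{Km/d}/\delta)^{ms}$ points per pattern, which gives the stated size. By (13), replacing $\bar S$ by a nearest net point with the same pattern changes $\bar SG$ by at most $\delta\omega/4$.

Finally, perturb each net point by at most $\delta\omega/(8\sqrt n)$ so that it has rank $m$. This costs another $\delta\omega/4$, as $\|G\|\le2\sqrt n$. Mirsky's inequality $\|\sigma(X)-\sigma(X')\|\le\|X-X'\|_F$ completes the proof. ∎

From now on, $Z$ is an $m\times d$ matrix with i.i.d. $N(0,1/m)$ entries.

**Lemma 13.** *For a fixed $S'$ of rank $m$, $\sigma(S'G)$ has the law of $\sigma(ZD)$, where $D$ is a random positive diagonal matrix independent of $Z$.*

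*Proof.* The matrix $S'G$ has the law of $\Sigma^{1/2}Z$, where $\Sigma=mS'S'^\top$. In the polar decomposition $Z=OP$, the two factors are independent. The squared singular values of $\Sigma^{1/2}Z$ are the eigenvalues of $\Gamma^{1/2}P^2\Gamma^{1/2}$, where $\Gamma=O^\top\Sigma O\succ0$. Since $P^2$ is orthogonally invariant and independent of $\Gamma$, we may replace $\Gamma$ by its diagonal form $D^2$. ∎

It therefore suffices to prove bounds for $ZD$ that are uniform over fixed positive diagonal $D$.

### B.2 Proof of the exponential bound

**Lemma 14.** *For $0<\kappa\le1/125$, we have $\Pr\{\|\sigma(ZD)-\mathbf 1\|\le\kappa\omega\}\le(125\kappa)^{d^2/10}$.*

*Proof.* Order the diagonal so that $D_1\le\dots\le D_d$. Split $ZD=[X_1,X_2]$ into $p=\lceil d/2\rceil$ and $q=\lfloor d/2\rfloor$ columns. On the event in question, $ZD$ is within Frobenius distance $\kappa\omega$ of a matrix $[O_1,O_2]$ with orthonormal columns. We use the Chernoff bound $(xe^{1-x})^{N/2}$ for either tail of $\chi^2_N$ at $xN$.

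Suppose first that $D_p^2\le\kappa$. Since $\omega\le\sqrt p$, the event implies $\|X_1\|_F\ge\sqrt p/2$. This forces a $\chi^2_{mp}$ variable to be at least $mp/(4\kappa)$, which has probability at most $(8\kappa)^{mp/2}$.

Suppose next that $D_p^2>\kappa$. Let $\widetilde O$ be the polar factor of $X_1$, which is the nearest matrix with orthonormal columns. On the event, $\|\widetilde O-O_1\|_F\le2\kappa\omega$, and hence
$$\|\widetilde O^\top X_2\|_F\le\|(\widetilde O-O_1)^\top O_2\|_F+\|X_2-O_2\|_F\le3\kappa\omega.$$
Given $X_1$, the entries of $\widetilde O^\top X_2$ are independent centered Gaussians with variance at least $\kappa/m$. Thus a $\chi^2_{pq}$ variable must be at most $9\kappa d^2$. Since $pq\ge d^2/5$, this has probability at most $(45e\kappa)^{d^2/10}$. ∎

To prove Theorem 10(2), apply Lemma 12 with $K=4$ and $\delta=10^{-5}e^{-80C_0\theta}$. The assumption $ms\le cd^2$ gives $s/d\le c/2$ and $\theta\le c\log(ed/s)$. Hence $\Lambda\le C\log(ed/s)$, and $s\Lambda\le c_0d$ for small $c$. Moreover, if $c\le1/(320C_0)$, then
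$$\log|\mathcal N|\le C_0d^2\big(\theta+c\log(4/\delta)\big)\le\tfrac3{160}d^2\log(1/\delta).$$

By Lemmas 13 and 14, each net point satisfies $\|\sigma(S'G)-\mathbf 1\|\le2\delta\omega$ with probability at most $(250\delta)^{d^2/10}\le\delta^{d^2/40}$. The union of these events has probability at most $\delta^{d^2/160}$, which is below $1/2$ because $d\ge2/c$. So some $G$ avoids all of them and satisfies the conclusion of Lemma 12.

For this $G$, suppose that a sketch had $\|I-W_S^{1/2}\|_F\le\delta\omega$. Then $\operatorname{tr}W_S\le4d$, and its net point would satisfy one of the excluded events. This proves part 2. ∎

### B.3 Proof of the sharp constant

**Lemma 15.** *For each $\eta\in(0,1)$, there are $\delta\in(0,1]$ and $d_0$ such that the following holds for $d\ge d_0$, $m\ge2d$ and every $D$. With probability at least $1-e^{-\delta^2d^2/2}$, every $\sigma\in(0,\infty)^d$ with $\|\sigma-\sigma(ZD)\|\le\delta\omega$ satisfies*
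$$\sum_i(1-\sigma_i^{-2})^2\ge(1-\eta)\omega^2.$$

*Proof.* Put $\beta=4+8/\sqrt\eta$ and $\phi(x)=\min\{|1-x^{-2}|,16\beta\}$. Define the compact sets
$$\Omega=\{Z:\tfrac1{16}I\preceq Z^\top Z\preceq4I\},\qquad\mathcal T=\{Z\in\Omega:\|\phi(\sigma(ZD))\|^2\ge(1-\tfrac\eta2)\omega^2\}.$$
We show that $\Pr(\mathcal T)\ge1/2$, and then enlarge $\mathcal T$ using (G3). All $o(\cdot)$ terms refer to $d\to\infty$ and are uniform in $m$ and $D$.

**A truncated statistic.** Let $Y=(Z^\top Z)^{-1}$ and $B=D^{-2}$. Obtain $B_0$ by capping the diagonal entries of $B$ at $\beta$, and set
$$F(Z)=\|I-Y^{1/2}B_0Y^{1/2}\|_F=\|I-B_0^{1/2}YB_0^{1/2}\|_F.$$
The quantity $\mathbb EF^2$ is a convex, permutation-invariant function of the diagonal of $B_0$. It is therefore at least its minimum over multiples of $I$. The inverse Wishart moments $\mathbb EY=y_1I$ and $\mathbb EY^2=y_2I$ satisfy (see [DLPM21, Section 3])
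$$\frac{y_2}{y_1^2}=\frac{(m-1)(m-d-1)}{(m-d)(m-d-3)}\ge\frac{m-1}{m-d}.$$
Consequently,
$$\mathbb EF^2\ge d\Big(1-\frac{y_1^2}{y_2}\Big)\ge\frac{d(d-1)}{m-1}\ge(1-o(1))\omega^2.$$

By (G1), $\Pr(\Omega^c)\le2e^{-cm}$. By (G2), $\mathbb E\|Y\|^4\le C$ for large $d$, so $\mathbb EF^4\le C\beta^4d^2$. Cauchy–Schwarz then gives $\mathbb E[F^2\mathbf 1_{\Omega^c}]=o(\omega^2)$.

On $\Omega$, the function $F$ is $1024\beta$-Lipschitz. Let $\widetilde F$ be a non-negative extension of $F|_\Omega$ with the same Lipschitz constant. Then $\mathbb E\widetilde F^2\ge(1-o(1))\omega^2$, while (G3) gives $\operatorname{Var}\widetilde F\le C\beta^2/m=o(\omega^2)$. By Chebyshev's inequality, with probability $1-o(1)$,
$$Z\in\Omega\quad\text{and}\quad F^2\ge(1-\eta/4)\omega^2.\tag{14}$$

**Removing the truncation.** Assume (14). Let $q_i$ and $q_i^0$ be the eigenvalues of $Y^{1/2}BY^{1/2}$ and $Y^{1/2}B_0Y^{1/2}$, in decreasing order. The $q_i$ are the inverse squared singular values of $ZD$. Let $r$ be the number of capped entries. At least $r$ of the $q_i$ are at least $\beta/4$. So if $r\ge\eta\omega^2/4$, then
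$$\|\phi(\sigma(ZD))\|^2\ge r(\beta/4-1)^2\ge\omega^2.$$
Otherwise, we use $q_i^0\le16\beta$ and the interlacing inequalities $q_{i+r}\le q_i^0\le q_i$. They give
$$\sum_i\min\{(q_i-1)_+,16\beta\}^2\ge\sum_i(q_i^0-1)_+^2,\qquad\sum_i(1-q_i)_+^2\ge\sum_i(1-q_i^0)_+^2-r.$$
Adding these, we get $\|\phi(\sigma(ZD))\|^2\ge F^2-r\ge(1-\eta/2)\omega^2$. In both cases $Z\in\mathcal T$, so $\Pr(\mathcal T)\ge1/2$ for large $d$.

**Enlarging the set.** By (G3), with probability at least $1-e^{-\delta^2d^2/2}$, there is $Z'\in\mathcal T$ with $\|Z-Z'\|_F\le\delta\omega$. Since $D$ may have large entries, we compare the two spectra through projections, as in the perturbation theory of generalized singular values [Sun83]. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the column spans of
$$N=\begin{pmatrix}Z\\D^{-1}\end{pmatrix},\qquad N'=\begin{pmatrix}Z'\\D^{-1}\end{pmatrix}.$$
Both projections have rank $d$, and $\|N'^+\|\le4$. Hence
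$$\|\Pi-\Pi'\|_F=\sqrt2\,\|(I-\Pi)(N'-N)N'^+\|_F\le6\delta\omega.$$

Let $\psi(x)=x^2/(1+x^2)$. The upper left $m\times m$ block of $\Pi$ has eigenvalues $\psi(\sigma_i(ZD))$ together with zeros, and likewise for $\Pi'$. Since $\psi$ is $1$-Lipschitz, Mirsky's inequality shows that every $\sigma$ as in the lemma satisfies
$$\|\psi(\sigma)-\psi(\sigma(Z'D))\|\le7\delta\omega.$$
Finally, $\phi=\min\{|2-1/\psi|,16\beta\}$ is a $(16\beta+2)^2$-Lipschitz function of $\psi$. Thus
$$\Big(\sum_i(1-\sigma_i^{-2})^2\Big)^{1/2}\ge\|\phi(\sigma)\|\ge\Big(\sqrt{1-\eta/2}-7(16\beta+2)^2\delta\Big)\omega.$$
This is at least $\sqrt{1-\eta}\,\omega$ when $\delta$ is small enough in terms of $\eta$. ∎

To prove Theorem 10(1), apply Lemma 12 with this $\delta$. For a constant $C_1=C_1(\eta,K)$, we have
$$ms\le\theta d^2,\qquad s\Lambda\le C_1\theta d,\qquad\log|\mathcal N|\le C_1\theta d^2,\qquad d\ge2/\theta.$$
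If $\theta_0$ is small enough, the hypotheses of Lemmas 12 and 15 hold, and $|\mathcal N|e^{-\delta^2d^2/2}<1/2$. By Lemma 13 and a union bound, some $G$ satisfies the conclusion of Lemma 12 and, for every $S'\in\mathcal N$, the conclusion of Lemma 15 with $S'G$ in place of $ZD$. For this $G$ and any $(m,s)$-sketch with $0\prec W_S\preceq KI$, taking $\sigma=\sigma(SU)$ gives $\|I-W_S^{-1}\|_F^2\ge(1-\eta)\,d^2/m$. ∎
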